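# The value of cooperation in transient frequency control of fully actuated linearized power networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much control effort cooperation can save when bus frequencies must be kept safe after a step contingency. We consider linearized swing dynamics in which every bus is controlled, all buses share one safe band and one dead band, and the initial and final frequencies lie in the dead band. The benchmark is the least quadratic effort with which a centralized controller can hold all frequencies in the dead band. Let $Q$ be the quality factor of the network and $R$ the relative size of the contingency. For fixed bands, a static droop curve with no communication and no forecast is within a factor $O(Q+\log R)$ of the benchmark, whatever the size and topology of the network. No monotone droop law has a better worst-case order. Centralized control under the non-convex stability constraint of Zhang and Cortés has worst-case factor $\Theta(Q)$, attained by rounding a convex relaxation. Their regional receding horizon scheme, with regions of $m$ buses and any horizon, can lose a factor of order $R/(m\log R)$.

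## I. Introduction

After a contingency, a power network must keep its bus frequencies within safe limits until it resynchronizes. A controller at the disturbed bus can absorb the imbalance alone, but under a quadratic cost it is cheaper to share the burden. Zhang and Cortés [1] therefore minimize the aggregate effort subject to safety and a non-convex stability constraint. They convexify this problem around a reference trajectory and let each region solve its own copy. The resulting controller is safe, stable and sub-optimal. This leaves open how much effort is lost, and how much cooperation is needed to avoid the loss.

*Literature review:* The design in [1] builds on the safety filter of [2] and is extended to nonlinear flows in [3], [4]. Recent local safety filters come with bounds on their trajectory error relative to a centralized filter [5], [6]. These works do not bound the ratio of the effort to the optimum. Near-optimality of localized predictive control is proved in [7], [8] from exponential decay of sensitivity. The competitive ratio in [7] needs strongly convex node costs, whereas the cost here does not penalize the state at all. Droop control can be optimal in steady state, because frequency acts as a common price [9], [10]. For transients, [11] trains monotone droop curves and certifies their stability. To our knowledge, no earlier distributed safe frequency controller has a multiplicative guarantee on quadratic transient effort that is independent of network size.

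We borrow several ideas. Exponential prices and handicapped benchmarks are standard in online algorithms [12], [13]. An exponential droop curve of the opposite kind, with frequency exponential in power, appears in [14]. Our proofs use the order structure of overdamped second-order networks [15], Kruzhkov's entropies [16], and Maz'ya's method of dyadic capacities [17]. The rounding in Section IV is inspired by odometer bounds for the divisible sandpile [18].

*Statement of contribution:* We work under Assumption III.1: linear dynamics, a controller at every bus, common bands, constant post-contingency injections, and initial and final frequencies in the dead band. The benchmark is free of the stability constraint, but must hold frequencies in the dead band, which is narrower than the safe band by a fraction $\varepsilon\le 1/2$. For fixed $\varepsilon$ and large $Q$ and $R$, we obtain these worst-case effort ratios.

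| Controller | Ratio | Results |
|---|---|---|
| Best centralized input under the stability constraint | $\Theta(Q)$ | IV.3, VI.4 |
| Best monotone droop law | $\Theta(Q+\log R)$ | V.1, VI.2, VI.4 |
| Scheme of [1], connected regions of at most $m$ buses, tuned as in VI.3 | $\Omega\big(R/(m\log R)\big)$ | VI.3 |

The main result is Theorem V.1. It shows that frequency alone coordinates the buses during the transient, so that full cooperation improves the worst case only by a logarithmic term. Both upper bounds also hold against the optimum for the full safe band, up to an additive term proportional to the initial energy. The constants in the upper bounds are absolute but large, so the results should be read as scaling laws.

## II. Preliminaries

We collect here the notation and one fact about graphs.

*1) Notation:* Let $x_+=\max\{x,0\}$. We write $\mathbf 1$ for the vector of ones, $e_1$ for the first unit vector, and $\|\cdot\|$ for the 2-norm. The letters $c$ and $C$, without subscripts, denote positive absolute constants. Relations involving inputs or derivatives hold almost everywhere.

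*2) Algebraic graph theory:* Consider a connected undirected graph on $\{1,\dots,n\}$ with incidence matrix $D$ and edge weights $b_{ij}>0$, collected in the diagonal matrix $Y_b$. Set $b_{ij}=0$ for non-adjacent pairs, $d_i=\sum_j b_{ij}$, and $L=D^TY_bD$. For disjoint vertex sets $S,S'$, define
$$\operatorname{cap}(S,S')=\min\{h^TLh : h=1\text{ on }S,\ h=0\text{ on }S'\}.$$
There is a minimizer with
$$0\le h_i\le 1,\qquad \|Lh\|_1=2\operatorname{cap}(S,S').\tag{1}$$
If either set is empty, take $h$ constant. Otherwise $Lh$ vanishes off $S\cup S'$, and the maximum principle gives $0\le h_i\le1$. Hence $Lh\ge0$ on $S$ and $Lh\le0$ on $S'$. The entries of $Lh$ sum to zero, and those in $S$ sum to $h^TLh$.

## III. Problem statement

This section fixes the dynamics and the benchmarks.

### A. Power network model

As in [1], the line flows $f$ and shifted frequencies $\omega$ obey
$$\dot f=Y_bD\omega,\qquad M\dot\omega=-E\omega-D^Tf+p+u,$$
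where the inertia $M$ and damping $E$ are positive diagonal matrices.

**Assumption III.1** *(Step contingency in a fully actuated network).* Every bus has a controller, the safe band $[-1,1]$, and the dead band $[-\rho,\rho]$, where $\rho=1-\varepsilon$ and $0<\varepsilon\le1/2$. The injection $p$ is constant, and $\omega_\infty=\sum_ip_i/\sum_iE_i$ satisfies $|\omega_\infty|<\rho$. The initial flow is arbitrary and $\|\omega(0)\|_\infty\le\rho$.

The bands simulated in [1] correspond to $\varepsilon=1/2$. Load buses without inertia, damping, control or frequency limits can first be removed by Kron reduction. In terms of the net imbalance $q=p-D^Tf$, the model reads
$$\dot q=-L\omega,\qquad M\dot\omega=q-E\omega+u.\tag{2}$$
Let $(f_\infty,\omega_\infty\mathbf 1)$ be the open-loop equilibrium with $f_\infty-f(0)\in\operatorname{range}(Y_bD)$. Denote by $V_0$ the initial value of the energy
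$$V=\tfrac12(f-f_\infty)^TY_b^{-1}(f-f_\infty)+\tfrac12\sum_iM_i(\omega_i-\omega_\infty)^2 .$$

### B. Control goal

*1) Safety and stability:* A locally square-integrable input is *safe* if $\|\omega(t)\|_\infty\le1$ for all $t\ge0$. It is *admissible* if it also satisfies the stability constraint of [1],
$$\omega_iu_i\le0,\qquad u_i=0\ \text{ whenever }|\omega_i|<\rho.\tag{3}$$

*2) Effort:* Given weights $c_i>0$, let $J(u)=\int_0^\infty\sum_ic_iu_i^2\,dt$. For $r\in\{\rho,1\}$, let $J_r$ be the infimum of $J$ over all inputs that maintain $\|\omega\|_\infty\le r$. These are convex problems, and $J_1\le J_\rho$. Let $J_{\rm st}\ge J_1$ be the infimum over admissible inputs. It is the infinite-horizon value of the non-convex problem in [1]. Put
$$W=\min\{J_\rho,\,4V_0\}.$$

*3) Parameters:* Let $w_i=1/c_i$, and scale the cost so that $w_i\le E_i$ for all $i$. Let $Q$ and $R\ge2$ be any numbers such that
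$$E_i+M_i+d_i\le Qw_i,\qquad |q_i(0)|\le RQw_i\qquad\text{for all }i.\tag{4}$$
The unit of time is free: changing it replaces $(M_i,d_i)$ by $(M_i/\tau,\tau d_i)$. For identical buses the best choice gives $Q=1+2\sqrt{M_id_i}/E_i$, which is why we call $Q$ the quality factor. Both parameters are defined bus by bus and do not involve $n$.

## IV. Open-loop optimal control

We first derive estimates that compare two inputs. We then use them to turn any safe input into an admissible one.

### A. Comparison estimates

The first estimate will pay for inputs of moderate size.

**Lemma IV.1** *(Passivity bound).* Under Assumption III.1, every admissible input satisfies
$$\int_0^\infty\sum_i|u_i|\,(|\omega_i|-\rho)_+\,dt\le W/4.$$

*Proof.* By (3), $u_i(\omega_i-x)\le-|u_i|(|\omega_i|-\rho)_+$ whenever $|x|\le\rho$. Taking $x=\omega_\infty$ gives
$$\dot V\le-\sum_iE_i(\omega_i-\omega_\infty)^2-\sum_i|u_i|(|\omega_i|-\rho)_+,\tag{5}$$
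so the integral is at most $V_0$.

Now let $u'$ maintain $\|\omega'\|_\infty\le\rho$, and put $\tilde\omega=\omega-\omega'$. The energy of the difference of the two trajectories starts at zero and stays nonnegative. Its derivative is
$$\sum_i\big[(u_i-u_i')\tilde\omega_i-E_i\tilde\omega_i^2\big]\le\sum_i\Big[\frac{u_i'^2}{4E_i}-|u_i|(|\omega_i|-\rho)_+\Big].$$
Since $1/E_i\le c_i$, the integral is at most $J(u')/4$. ∎

The network may be lightly damped and need not obey a maximum principle. Measured from a high enough frequency level, however, our closed loops are overdamped. The next result exploits this.

**Lemma IV.2** *(Overdamped comparison system).* Let $(\hat q,\hat\omega)$ solve
$$\dot{\hat q}=-L\hat\omega,\qquad M\dot{\hat\omega}=\hat q-\Gamma(t)\hat\omega,\tag{6}$$
where $\Gamma$ is diagonal, measurable and locally bounded, with $\Gamma_i\ge M_i+d_i$. Define the *excess*
$$N=\sum_i\big[(\hat q_i-M_i\hat\omega_i)_++M_i(\hat\omega_i)_+\big]\ \ge\ \sum_i(\hat q_i)_+ .$$

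(i) $N$ is nonincreasing. In particular, $N(0)=0$ implies $\hat q\le0$ and $\hat\omega\le0$ at all later times.

(ii) If $\Gamma_i\ge M_i+2d_i$ for all $i$, then
$$-\dot N\ge2\sum_{\{i,j\}:\ \hat\omega_i\hat\omega_j<0}b_{ij}\min\{|\hat\omega_i|,|\hat\omega_j|\}.$$

(iii) If $\hat q(0)=Lv_0$, then $v(t)=v_0-\int_0^t\hat\omega$ satisfies $\hat q=Lv$ and $\|v(t)\|_\infty\le\|v_0\|_\infty+\|\hat\omega(0)\|_\infty$.

*Proof.* With $y=\hat q-M\hat\omega$,
$$M_i\dot{\hat\omega}_i=y_i-(\Gamma_i-M_i)\hat\omega_i,\qquad \dot y_i=-y_i+(\Gamma_i-M_i-d_i)\hat\omega_i+\sum_jb_{ij}\hat\omega_j .$$
Let $\alpha_i$ and $\beta_i$ be the indicators of $y_i>0$ and $\hat\omega_i>0$. Then $\dot N=\sum_i(\alpha_i\dot y_i+\beta_iM_i\dot{\hat\omega}_i)$. Collecting terms,
$$-\dot N=\sum_i\big[|y_i|+(\Gamma_i-M_i-d_i)|\hat\omega_i|\big]|\alpha_i-\beta_i|+\sum_{i,j}b_{ij}|\hat\omega_j||\alpha_i-\beta_j| .$$
This proves (i). In case (ii), the right-hand side is at least
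$$\sum_{i,j}b_{ij}\big(|\hat\omega_i||\alpha_i-\beta_i|+|\hat\omega_j||\alpha_i-\beta_j|\big)\ge\sum_{i,j}b_{ij}\min\{|\hat\omega_i|,|\hat\omega_j|\}\,|\beta_i-\beta_j|,$$
where each edge appears twice.

For (iii), the identity $\hat q=Lv$ follows from (6). With $z=v-\hat\omega$,
$$\dot v_i=z_i-v_i,\qquad M_i\dot z_i=(\Gamma_i-M_i-d_i)(v_i-z_i)+\sum_jb_{ij}(v_j-z_i).$$
This system has nonnegative off-diagonal coefficients and zero row sums, so $\|(v,z)\|_\infty$ is nonincreasing. ∎

For the rest of this section and the next, fix a safe input $u'$ with $J(u')<\infty$ and trajectory $(q',\omega')$. Define
$$\theta'(t)=\int_0^t\omega',\qquad \zeta_i(t)=c_i\int_t^{t+1}|u_i'|,\qquad Z(t)=\sum_iw_i\zeta_i(t)^2 .$$
By (2) and the Cauchy–Schwarz inequality,
$$q(0)=q'(s)+L\theta'(s),\qquad\|\theta'(s)\|_\infty\le s,\qquad\int_0^\infty Z\le J(u').\tag{7}$$
Every safe trajectory has $|\dot q_i|\le2d_i$. Averaging $q_i'=M_i\dot\omega_i'+E_i\omega_i'-u_i'$ over $[t,t+1]$ therefore gives
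$$|q_i'(t)|\le w_i\zeta_i(t)+2M_i+E_i+d_i\le w_i(\zeta_i(t)+2Q).\tag{8}$$

### B. Constraint relaxation and rounding

We drop (3), solve the remaining convex problem, and restore (3) afterwards. The next result bounds the loss.

**Theorem IV.3** *(Price of the stability constraint).* Under Assumption III.1, from any safe input $u'$ of finite effort one can construct an admissible input $u$ with
$$J(u)\le\frac{2^{13}}{\varepsilon^2}J(u')+\frac{30Q}{\varepsilon}W .$$
In particular, $J_{\rm st}\le C(\varepsilon^{-2}+Q\varepsilon^{-1})J_\rho$, independently of $n$ and $R$.

*Proof. Construction.* Let $A=18/\varepsilon$, $T_k=A^k-1$ and $a=1-\varepsilon/2$. For $k\ge0$, choose $s_k\in[A^k/2,A^k]$ with $A^kZ(s_k)\le2\int_{A^k/2}^{A^k}Z$. Set $s_{-1}=s_0$ and $\zeta_i^k=\zeta_i(s_k)$. Let $\chi$ equal $0$ below $\rho+\varepsilon/4$, equal $1$ above $a$, and be affine in between. Let $\psi_i^k$ be the odd function with
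$$\psi_i^k(x)=\frac{8Q}{\varepsilon}(x-\rho)_++\zeta_i^k\chi(x),\qquad 0\le x\le1 .$$
On the window $[T_k,T_{k+1})$, apply $u_i=-w_i\psi_i^k(\omega_i)-\nu_i$. Here $\nu_i$ lies in the normal cone of $[-1,1]$ at $\omega_i$ and holds $\omega_i$ in that interval. A globally Lipschitz system reflected in a closed convex set has a unique locally Lipschitz solution [19]. The resulting input is admissible.

*Excursions.* Put $\gamma_i(x)=E_ix+w_i\psi_i^k(x)$, so that $\gamma_i\le w_i(\zeta_i^k+9Q)$. Suppose $q_i>w_i(\zeta_i^k+11Q)$ on a subinterval of the window. Then $\dot\omega_i\ge2$ there whenever $\omega_i<1$. So $\omega_i$ reaches $1$ within unit time and stays there, after which $\dot q_i\le0$. Hence $q_i$ grows by at most $2Qw_i$ on the subinterval.

We claim that
$$|q_i(T_{k+1})|\le w_i(\zeta_i^k+13Q).\tag{9}$$
By symmetry it suffices to bound $q_i$ from above. If that bound fails, the excursion covers the entire window, and
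$$\int_{T_k}^{T_{k+1}}(\omega_i-a)\ge\frac\varepsilon2(A-1)A^k-2>6A^k.\tag{10}$$

On this window, $(q-\gamma(a),\omega-a\mathbf 1)$ solves (6) with $\Gamma_j\ge2Qw_j$. Indeed, every chord of $\psi_j^k$ through $a$ has slope at least $2Q$, and $\nu_j(\omega_j-a)\ge0$. Keep this $\Gamma(t)$ fixed and use (7) to split the solution into two, with values at $T_k$
$$(Lv_0,\ \omega(T_k)-a\mathbf 1)\quad\text{and}\quad(q'(s_k)-\gamma(a),\ 0),\qquad v_0=\theta'(s_k)-\int_0^{T_k}\omega .$$
By (8) the second has zero excess, so its frequency stays nonpositive. For the first, $\|v_0\|_\infty\le2A^k-1$, and Lemma IV.2(iii) gives $\|v\|_\infty\le3A^k$. Thus the integral in (10) is at most $6A^k$. This contradiction proves (9).

*Effort.* Let $\bar\zeta_i=\max\{\zeta_i^{k-1},\zeta_i^k\}$. By (8), $|q_i(0)|\le w_i(\zeta_i^0+4Q)$. Together with (9) and the excursion bound, this gives $|q_i|\le w_i(\bar\zeta_i+15Q)$ on window $k$. The same bound holds for $|u_i|$, since $|u_i|\le|q_i|$ almost everywhere on $\{|\omega_i|=1\}$.

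Where $|u_i|\ge30Qw_i$, we thus have $|u_i|\le2w_i\bar\zeta_i$. These inputs cost at most
$$4\sum_{k\ge0}A^{k+1}\big(Z(s_{k-1})+Z(s_k)\big)\le16A^2J(u').$$
Elsewhere $c_i|u_i|\le(120Q/\varepsilon)(|\omega_i|-\rho)_+$, as one checks separately for $|\omega_i|$ below and above $\rho+\varepsilon/4$. By Lemma IV.1, those inputs cost at most $30QW/\varepsilon$. ∎

## V. From centralized to communication-free feedback

The construction above uses global information to tell each bus, in each window, how much imbalance to accept. We now dispense with it by giving every dyadic magnitude of effort its own slice of the frequency margin.

Let $\delta_0\ge\delta_1\ge\dots>0$ sum to $\varepsilon/2$, and set
$$a_0=1-\varepsilon/2,\qquad a_{k+1}=a_k+\delta_k,\qquad\lambda_k=10Q\cdot2^k .$$
Let $\psi:(-1,1)\to\mathbb R$ be odd, zero on $[0,\rho]$, and affine between consecutive points of $\rho,a_0,a_1,\dots$, with $\psi(a_k)=\lambda_k$. The controller is
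$$u_i=-\psi(\omega_i)/c_i .\tag{11}$$
Each bus measures only its own frequency. The curve depends on the network only through the bound $Q$.

**Theorem V.1** *(Droop control with safety, stability and near-optimal effort).* Under Assumption III.1, let $K=\lceil\log_2R\rceil$. The closed-loop system (2), (11) satisfies:

(i) The solution exists for all time, $\|\omega(t)\|_\infty\le a_K<1$, and the input is admissible.

(ii) The state converges to $(f_\infty,\omega_\infty\mathbf 1)$, and $u$ vanishes after a finite time.

(iii) The effort obeys
$$J(u)\le\frac{2^{18}}{\delta_K}J_1+\frac{40Q}{\varepsilon}\min\{J_\rho,4V_0\}.$$

*Proof.* Write $\gamma_i(x)=E_ix+w_i\psi(x)$ and $\psi_i=\psi(\omega_i(t))$. Let $X=\sum_iw_i\psi_i^2$, so that $J(u)=\int_0^\infty X$. We use twice the inequality
$$\sum_{k\ge0}\lambda_k(x-\lambda_k/2)_+\le2\int_0^\infty(x-\lambda/2)_+\,d\lambda=2x^2,\qquad x\ge0.\tag{12}$$

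*Step 1: safety and convergence.* Fix $a\in[a_0,1)$. The slopes of $\psi$ on $[\rho,1)$ are at least $4\lambda_0$. A chord from $a$ to any point below $\rho$ has slope at least $\lambda_0/2$. Hence $(q-\gamma(a),\omega-a\mathbf 1)$ solves (6) with
$$\Gamma_i(t)=\frac{\gamma_i(\omega_i(t))-\gamma_i(a)}{\omega_i(t)-a}\ge5Qw_i\ge M_i+2d_i,$$
where we set $\Gamma_i=5Qw_i$ if $\omega_i=a$. Denote its excess by $N_a(t)$.

Since $\lambda_K\ge Q(R+2)$, (4) gives $N_{a_K}(0)=0$. Thus $\omega_i\le a_K$, and by symmetry $\omega_i\ge-a_K$. The vector field is locally Lipschitz and $q$ grows at most linearly, so (i) follows.

By (5) the trajectory is bounded. LaSalle's principle gives $\omega\to\omega_\infty\mathbf 1$ and $D^T(f-f_\infty)\to0$. As $f-f_\infty\in\operatorname{range}(Y_bD)$ and $|\omega_\infty|<\rho$, (ii) follows.

*Step 2: dissipation controls capacity.* Define
$$\operatorname{cap}_k(t)=\operatorname{cap}\big(\{i:\omega_i\ge a_{k+1}\},\{i:\omega_i\le a_k\}\big),\qquad H=\sum_{k=1}^K\frac{\lambda_k}{\delta_k}\int_{a_k}^{a_{k+1}}N_a\,da .$$
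The function $H$ is nonnegative and locally Lipschitz, and $\operatorname{cap}_k=0$ for $k\ge K$.

For fixed $k$, let $\chi_i$ be $(\omega_i-a_k)/\delta_k$ clipped to $[0,1]$. The levels $a\in[a_k,a_{k+1}]$ between $\omega_i$ and $\omega_j$ form an interval of length $\ell=\delta_k|\chi_i-\chi_j|$. The integral of $\min\{|\omega_i-a|,|\omega_j-a|\}$ over this interval is at least $\ell^2/4$. Integrating Lemma IV.2(ii) in $a$ gives
$$-\frac{d}{dt}\int_{a_k}^{a_{k+1}}N_a\,da\ge\frac{\delta_k^2}{2}\chi^TL\chi\ge\frac{\delta_k^2}{2}\operatorname{cap}_k .$$
Therefore
$$-\dot H\ge\frac{\delta_K}{2}\sum_{k\ge1}\lambda_k\operatorname{cap}_k.\tag{13}$$

*Step 3: the inertial term.* We claim that
$$|M_i\dot\omega_i(t)|\le w_i(\zeta_i(t)+5Q).\tag{14}$$
Since $M_i\dot\omega_i=q_i-\gamma_i(\omega_i)$ and $\gamma_i$ is increasing, $\frac d{dt}|M_i\dot\omega_i|\le|\dot q_i|\le2d_i$. If $t\ge1$, some point of $[t-1,t]$ has $|\dot\omega_i|\le2$, so $|M_i\dot\omega_i(t)|\le2M_i+2d_i$. If $t\le1$, then
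$$|M_i\dot\omega_i(t)|\le|q_i(0)|+E_i+2d_i\le|q_i'(t)|+E_i+4d_i,$$
and the first inequality in (8) gives (14).

Now let $k\ge1$ and $a\in[a_k,a_{k+1}]$. By (14), bus $i$ contributes to $N_a$ at most
$$w_i(\zeta_i+|\psi_i|+7Q-\lambda_k)_++w_i(|\psi_i|-\lambda_k)_+\le2w_i(\zeta_i+|\psi_i|-\lambda_k/2)_+ .$$
With (12), this yields
$$H\le8(X+Z).\tag{15}$$

*Step 4: capacity controls effort.* Fix $k\ge0$ and two arbitrary times $s,t\ge0$. Put $B_k(s)=\sum_iw_i(\zeta_i(s)-\lambda_k/2)_+$. Keep the coefficients $\Gamma(\cdot)$ of level $a_k$ fixed. By (7), the solution $(q-\gamma(a_k),\omega-a_k\mathbf 1)$ of (6) is the sum of the solutions starting from
$$(L\theta'(s),\ 0)\quad\text{and}\quad(q'(s)-\gamma(a_k),\ \omega(0)-a_k\mathbf 1).$$
By (8), the second has initial excess at most $\sum_iw_i(\zeta_i(s)+4Q-\lambda_k)_+\le B_k(s)$. Applying Lemma IV.2(iii) to the first and Lemma IV.2(i) to the second,
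$$q(t)-\gamma(a_k)=Lv+g,\qquad\|v\|_\infty\le s,\qquad\sum_i(g_i)_+\le B_k(s).$$

Let $h$ be the minimizer (1) for $\operatorname{cap}_{k+1}(t)$. Then
$$h^T\big(q(t)-\gamma(a_k)\big)\le2s\operatorname{cap}_{k+1}(t)+B_k(s).$$
Wherever $h_i>0$ we have $\psi_i>2\lambda_k$. There, (14) and $5Q\le\lambda_k/2$ give
$$q_i(t)-\gamma_i(a_k)\ge w_i(\psi_i-2\lambda_k)-w_i(\zeta_i(t)-\lambda_k/2)_+ .$$
Since $h_i=1$ when $\psi_i\ge4\lambda_k$, we obtain
$$\frac12\sum_{i:\ \psi_i\ge4\lambda_k}w_i\psi_i\le2s\operatorname{cap}_{k+1}(t)+B_k(s)+B_k(t).\tag{16}$$

Split $X=X^++X^-+X^0$ according to whether $\psi_i\ge4\lambda_0$, $\psi_i\le-4\lambda_0$, or neither. If $\psi_i\ge4\lambda_0$, the largest $\lambda_k$ with $4\lambda_k\le\psi_i$ exceeds $\psi_i/8$. Multiply (16) by $\lambda_k$, sum over $k$, and use (12) and (13). For almost every $t$ and every $s\ge0$,
$$X^+(t)\le\frac{32s}{\delta_K}\big(-\dot H(t)\big)+32Z(s)+32Z(t).\tag{17}$$

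*Step 5: comparison on a slower clock.* Choose $s=2^{-10}\delta_Kt$ in (17). Integration by parts gives $\int_0^Tt(-\dot H)\le\int_0^TH$. By (15) and (7),
$$\int_0^TX^+\le\frac14\int_0^TX+\Big(\frac{2^{15}}{\delta_K}+33\Big)J(u')\le\frac14\int_0^TX+\frac{2^{16}}{\delta_K}J(u').$$
The same bound holds for $X^-$ by symmetry.

If $|\psi_i|<4\lambda_0$, then $|\psi_i|\le(80Q/\varepsilon)(|\omega_i|-\rho)_+$. Lemma IV.1 therefore gives $\int_0^\infty X^0\le20QW/\varepsilon$. Add the three bounds and move $\frac12\int_0^TX$ to the left. Letting $T\to\infty$ and taking the infimum over safe $u'$ proves (iii). ∎

**Corollary V.2** *(Choice of the curve).* Under Assumption III.1, suppose a bound $R$ is known. Take $\delta_k=\varepsilon/(2K+4)$ for $k\le K$ and halve it at each later index. Then
$$J(u)\le\frac C\varepsilon\,(Q+\log R)\,J_\rho .$$
If no bound is known, take $\delta_k$ proportional to $1/((k+2)\log^2(k+2))$. This single curve satisfies the same estimate for all $R\ge16$, with $\log R$ replaced by $\log R\,(\log\log R)^2$.

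*Proof.* Substitute in Theorem V.1(iii) and use $J_1\le J_\rho$. ∎

## VI. Worst-case networks

We show here that the orders above cannot be improved, and we evaluate the regional scheme of [1].

### A. Step contingency on a path

Take a path of $n=\lceil12R/\varepsilon\rceil+1$ buses with $M_i=b_{i,i+1}=1$ and $E_i=w_i=3$, so that $Q=2$. Put $\omega_0=1-2\varepsilon$. For $0\le P\le R$, let
$$f(0)=0,\qquad\omega(0)=\omega_0\mathbf 1,\qquad p=3\omega_0\mathbf 1+Pe_1 .$$
Assumption III.1 and (4) hold. Throughout this subsection, $R$ is sufficiently large in terms of $\varepsilon$.

We record two facts. First, at a bus with zero input, $\xi_i=q_i-2\omega_i$ satisfies
$$\dot\omega_i=\xi_i-\omega_i,\qquad\dot\xi_i=-2\xi_i+(2-d_i)\omega_i+\sum_jb_{ij}\omega_j.\tag{18}$$

Second, let $f_x$ be the flow from bus $x$ to bus $x+1$, with $f_n=0$. Consider a safe input and an interval $I$ with $|I|\ge1$. Suppose $x\le P/20$ and the mean of $f_x$ over $I$ is at most $P/4$. Summing (2) over $i\le x$ shows that the mean of $-\sum_{i\le x}u_i$ is at least $P-P/4-5x\ge P/2$. By the Cauchy–Schwarz inequality,
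$$\int_I\sum_ic_iu_i^2\ge\frac{|I|P^2}{12x}.\tag{19}$$

**Lemma VI.1** *(Benchmark on the path).* If $R^{3/4}\le P\le R$, then $J_\rho\le CP^3\log R$.

*Proof.* Let $F(x)=-x(1-x)_+^3$. Then $F'(0)=-1$ and $|F''|\le6$ on $[0,\infty)$. Let $\ell(t)$ increase from $1$ to $\ell_*=12P/\varepsilon$, with $P\dot\ell=1$ except for linear ramps from and to zero in the first and last unit of time. Choose the input that produces
$$\int_0^t\omega_i=\omega_0t+P\ell F(i/\ell).$$
With $x=i/\ell$, we get $\omega_i=\omega_0-3P\dot\ell\,x^2(1-x)_+^2\in[-\rho,\rho]$ and $|\dot\omega_i|\le C$. The bounds on $F$ give $|q_i-3\omega_0|\le12P/\ell$ at every bus, including bus $1$.

Hence $|u_i|\le C(1+P/\ell)$, and $u_i=0$ for $i\ge\ell+1$. The effort is at most
$$C\int(\ell+P^2/\ell)\,dt\le CP^3(\varepsilon^{-2}+\log\ell_*)\le CP^3\log R.$$
At the end, $\omega_i=\omega_0$ and $|\xi_i-\omega_0|\le\varepsilon$. By (18), zero input maintains $|\omega_i|,|\xi_i|\le\rho$ from then on. ∎

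The next result covers curves designed separately for each bus with full knowledge of the network.

**Theorem VI.2** *(The logarithm is necessary for droop).* On this path, let $u_i=-\phi_i(\omega_i)$. Assume each $\phi_i$ is nondecreasing and locally Lipschitz on an open interval containing $(-1,1)$, and vanishes on $[-\rho,\rho]$. If the controller is safe for every $P\in[0,R]$, then for some $P\in[R^{3/4},R]$,
$$J(u)\ge\frac{c\log R}{\varepsilon}J_\rho .$$

*Proof.* For $P\le P'$, the difference of the two closed-loop trajectories solves (6) with $\Gamma_i\ge3\ge M_i+d_i$. Lemma IV.2(i) shows that $q$ and $\omega$ are nondecreasing in $P$. The same then holds for $f_x=\sum_{i>x}(q_i-3\omega_0)$. Since $P=0$ is an equilibrium, $\omega_i\ge\omega_0$. Indicating the step size by a superscript,
$$0\le f_x^P\le f_x^R,\qquad\sum_xf_x^R(t)=\int_0^t(\omega_1^R-\omega_n^R)\le2\varepsilon t .$$

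Let $\mathcal P$ be the set of powers of two in $[R^{3/4},R]$. Fix a power of two $t\in[R/\varepsilon,R^{4/3}]$, and let $\bar f_x$ be the mean of $f_x^R$ over $[t,2t]$. Let $x(P)$ be the least $x$ with $\bar f_x\le P/4$. Summing geometric series,
$$\sum_{P\in\mathcal P}P\,x(P)\le\sum_{P\in\mathcal P}P+\sum_x\ \sum_{P\in\mathcal P,\ P<4\bar f_x}P\le2R+8\sum_x\bar f_x\le34\varepsilon t .$$
In particular $x(P)\le17R^{7/12}\le P/20$, so (19) applies. Writing $J_t(P)$ for the effort spent during $[t,2t]$, the Cauchy–Schwarz inequality gives
$$\sum_{P\in\mathcal P}\frac{J_t(P)}{P^3}\ge\sum_{P\in\mathcal P}\frac{t}{12P\,x(P)}\ge\frac{|\mathcal P|^2}{408\,\varepsilon}.$$

There are at least $c\log R$ such windows, with disjoint interiors, and $|\mathcal P|\ge c\log R$. Thus some $P\in\mathcal P$ has total effort at least $cP^3\log^2R/\varepsilon$. Lemma VI.1 completes the proof. ∎

We turn to the regional scheme of [1]. Each region predicts its state by the forward Euler method, with its boundary flows held constant. It builds a reference trajectory using a filter with gains $g_i$. The filter's input at bus $i$ is zero unless
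$$\omega_i>\rho\quad\text{and}\quad q_i-E_i\omega_i>g_i\frac{1-\omega_i}{\omega_i-\rho},\tag{20}$$
or the mirror condition holds. The region then minimizes effort over a convex set that contains the reference trajectory whenever the latter is safe. So if the reference trajectory is safe and has zero input, the region applies zero input.

**Proposition VI.3** *(Effort of the regional scheme).* Partition the path into connected regions of at most $m\le R/20$ buses. Use any horizon, any Euler step $T\le1/2$, and gains $g_i\ge\varepsilon$. For $P=R$, every safe closed-loop solution satisfies
$$J(u)\ge\frac{cR^4}{m},\qquad\text{and hence}\qquad J(u)\ge\frac{cR}{m\log R}J_\rho .$$

*Proof.* Consider a region that does not contain bus $1$, and suppose $|\omega_i|,|\xi_i|\le1$ throughout it. Its zero-input prediction is the Euler discretization of (18) on the induced subgraph. For $T\le1/2$ each update is a convex combination, so these bounds persist. Then $q_i-3\omega_i=\xi_i-\omega_i\le1-\omega_i$, so (20) fails, and likewise its mirror. The region therefore applies zero input.

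In the true dynamics, while these bounds hold, (18) and safety give $\pm\dot\omega_i\le1\mp\omega_i$ and $\pm\dot\xi_i\le2(1\mp\xi_i)$. Both variables start at $\omega_0$, so neither reaches $\pm1$ in finite time. Hence such regions never act, and $q_i=\xi_i+2\omega_i\le3$ for all $i>m$.

It follows that $f_m\le f_{m+j}+3j$. Let $l=\lfloor R/12\rfloor$, and note that $\sum_{j=0}^{l-1}f_{m+j}(t)=\int_0^t(\omega_m-\omega_{m+l})\le2t$. Averaging over $j$,
$$f_m(t)\le\frac{2t}{l}+\frac{3l}{2}\le\frac R4\qquad\text{for }0\le t\le\frac{Rl}{16}.$$
Now apply (19) with $x=m$, and then Lemma VI.1. ∎

By Corollary V.2, on this instance the regional scheme spends at least $c\varepsilon R/(m\log^2R)$ times the effort of the tuned law (11). This comparison uses the same safe band and the same stability constraint for both controllers.

### B. Focusing wave on a cycle

**Proposition VI.4** *(The quality factor is necessary).* For every sufficiently large $Q$, there is an instance satisfying Assumption III.1 and (4), with $R=2$, for which $J_{\rm st}\ge cQJ_\rho>0$.

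*Proof.* Take a cycle with unit inertias and line weights, $p=0$, and $E_i=w_i=\mu=4/Q$. Put $T=1/(100\mu)$. Choose the initial state whose uncontrolled trajectory has $\omega(T)=2e_1$ and $f(T)=0$. Along it, $z(s)=\omega(T-s)$ satisfies
$$z(s)=2\cos(s\sqrt L)e_1+\mu\int_0^s\cos\big((s-r)\sqrt L\big)z(r)\,dr .$$
By Grönwall's inequality, on $[0,T]$ we have $\|z\|\le3$, and the last term has norm at most $2(e^{1/100}-1)<1/40$.

The entries of $\cos(s\sqrt L)e_1$ are the $n$-periodization in $j$ of the Bessel functions $\mathsf J_{2j}(2s)$. These satisfy $|\mathsf J_\nu(x)|\le x^{-1/3}$ for $\nu\ge0$ and $x>0$ [20]. So there is an absolute constant $s_0$ such that, for $n$ large in terms of $T$, $\|z(s)\|_\infty\le1/20$ on $[s_0,T]$. Also $V_0\le2e^{2\mu T}$ and $\|L\|\le4$, so $\|q(0)\|\le5$ and (4) holds with $R=2$.

By (3), an admissible input vanishes until time $T-s_0$. It must then change $\omega_1(T)$ by at least $1$. The energy inequality for the difference from the uncontrolled trajectory gives $1\le\int_{T-s_0}^T\|u\|$. Hence $\int\|u\|^2\ge1/s_0$. The same inequality on $[0,T]$ shows that $J_\rho>0$.

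For the benchmark, let $\theta(t)=-\int_t^T\omega$ along the uncontrolled trajectory. Let $\chi$ decrease from $1$ to $0$ on $[0,T/2]$, with zero slope at both ends, $|\dot\chi|\le4/T$ and $|\ddot\chi|\le C/T^2$. The angle trajectory $\chi\theta$ has the same initial state and comes to rest at time $T/2$. For large $T$, its frequencies are at most
$$\frac1{20}+\frac4T\Big(\frac T{20}+3s_0\Big)\le\frac12\le\rho$$
in magnitude. Its input $u'=2\dot\chi\omega+(\ddot\chi+\mu\dot\chi)\theta$ has $\|u'\|\le C/T$, so $\int\|u'\|^2\le C/T$. Since $T=Q/400$, the claim follows. ∎

**Remark VI.5** *(Constancy of the injection cannot simply be dropped).* For arbitrary eventually constant injections, $J_{\rm st}/J_\rho$ is unbounded even on a single bus with unit parameters. Fix $0<\eta\le1/28$. Let $\omega':[0,1]\to[-\rho,\rho]$ be continuous and piecewise linear, equal to $-\rho$ off a set $S$ of measure $\eta$, and equal to $\rho$ somewhere in every subinterval of length $\eta$. Take $\omega(0)=\omega'(0)$, $p=\dot\omega'+\omega'+5$ on $[0,1]$, and $p=0$ afterwards. Applying the input $-5$ on $[0,1]$ shows that $J_\rho\le25$.

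For an admissible $u$, the difference $\tilde\omega=\omega-\omega'$ obeys $\dot{\tilde\omega}=-\tilde\omega+u+5$ and $|\tilde\omega|\le2$ on $[0,1]$. Thus $\int_0^1u\le-1$. If $u\ge0$ off $S$, then $J(u)\ge1/\eta$. Otherwise (3) forces $\tilde\omega\ge2\rho\ge1$ at some time, while safety forces $\tilde\omega\le1/2$ at another time within distance $\eta$. Between these times $\int|u|\ge1/2-7\eta\ge1/4$, so $J(u)\ge1/(16\eta)$. •

## VII. Conclusions

We have studied step contingencies in fully actuated linearized networks with fixed common bands. A static droop curve is safe, preserves the equilibrium, and spends at most $O(Q+\log R)$ times the least centralized effort needed to stay in the dead band. This order is optimal among monotone droop laws. Full cooperation under the stability constraint improves it to $\Theta(Q)$, while regional optimization with frozen boundary flows can lose a factor almost linear in $R$.

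Our proofs do not cover dynamic buses without controllers or frequency limits, input saturation, or nonlinear power flows. It also remains open whether cooperation within regions of bounded size can remove the logarithm.
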